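# FROM MOMENT MATCHING TO REFLECTION: A ONE-VARIABLE PROOF OF DYNAMIC NON-CLOSURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the federated latent world model FedLWM, the aggregate mean and second moment of a state do not determine their own future values. We give a simpler proof of this impossibility theorem, for every choice of model constants that the original proof covers. On one segment of admissible states, the summary records $t^2$ and an admissible transition acts as $t\mapsto(1+t)/2$. The endpoints $t=\pm1$ therefore share a summary, while their images $1$ and $0$ do not. The resulting error floor exceeds the original one, does not decay with the number of mixture components, and holds even for predictors given the whole latent mixture distribution. We also give a short, self-contained proof of the accompanying finite-sample identification theorem, without a self-normalized martingale inequality.

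## 1 INTRODUCTION

A server that predicts an evolving population must decide what to remember about it. FedLWM (Anonymous, 2026) stores the individual components, or *primitives*, of a Gaussian mixture. Its main theorem (Theorem 1 there) justifies this choice: two states can have equal aggregate moments now and unequal aggregate moments one step later. No predictor that reads only those moments can be accurate on both.

The original proof is elementary, but it coordinates several choices. It places variance between the primitives in one state and within them in another, and tunes the covariances until the moments match. It then doubles the means, reserves enough slack for the doubled states to remain admissible, and computes the future moments.

A symmetry does this work for us. A centered configuration and its mirror image have equal first and second moments. Moving halfway toward the first configuration leaves it fixed and collapses the second to the origin. We call this pair the **reflection witness**.

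**Contributions.** (i) **One variable suffices.** A single admissibility check and a single moment formula cover both states and both images. Only the means vary. (ii) **The simpler witness gives more.** In terms of the admissible radius $R$ defined below, the floor is at least $R^2/3$ for every number $N\ge2$ of primitives. The original proof gives at most $3R^2/(4N)$. (iii) **Identification needs no self-normalization.** Theorem 2 of Anonymous (2026) follows from one optimality inequality and one Gaussian integral. We do not revisit Theorem 3 of that paper, which concerns rollout error.

## 2 RELATED WORK

**Summaries Without Closed Dynamics.** Whether an aggregate evolves autonomously is the classical question of lumpability (Kemeny & Snell, 1960) and moment closure (Kuehn, 2015). Refuting closure by two indistinguishable states, with half their future separation as an error floor, is standard. Zhu (2026) does so in kinetic transport, using opposite perturbations of a reference state. The invariance of a mixture under relabeling is also familiar (Stephens, 2000).

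For the FedLWM model, the only earlier arguments we know are in Anonymous (2026): the proof described above (Appendix D.3 there), and a variant that moves the weights (Proposition 5 there). The variant requires two primitives and $\alpha_{\min}<1/2$. Both match within-primitive variance against between-primitive variance. We keep their uniform weights and opposite means, and replace the matching by reflection.

**Identification Without Self-Normalization.** The original identification proof adapts the inequality of Abbasi-Yadkori et al. (2011); see Simpson et al. (2026) for a recent multi-output version. Our proof combines three known ideas. The first is to exploit a bounded ratio of design eigenvalues (Anderson & Taylor, 1979). The second is the basic inequality of least squares (Ziemann et al., 2023, Section 6; see Tyagi & Efimov, 2023, for convex constraints). The third is to linearize a squared norm by Gaussian averaging (Hsu et al., 2011). Our only contribution here is to show that they suffice for the FedLWM estimator.

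## 3 MOTIVATION

### 3.1 PROBLEM FORMULATION

We use the model of Anonymous (2026) within one regime, writing $d=d_v\ge1$ and $\sigma=\sigma_{\min}$. Primitives are grouped into charts, and chart $y$ contains $N_y$ of them. Primitive $i$ has a mean $\mu_i\in\mathbb R^d$, a symmetric raw second moment $M_i$, a weight $\alpha_i$, and modality offsets $\delta_i^m\in\mathbb R^d$. Its covariance is $V_i=M_i-\mu_i\mu_i^\top$. A state $z=(\mu_i,M_i,\alpha_i,\delta_i^m)_{i,m}$ belongs to the admissible set $\mathcal K$ when

$$
\begin{gathered}
V_i\succeq\sigma^2I,\qquad \|\mu_i\|\le\theta_\mu,\qquad \operatorname{tr}M_i\le M_{\max},\\
\|\delta_i^m\|\le\theta_\delta,\qquad \sum_m w_m\delta_i^m=0,\qquad \alpha_i\ge\alpha_{\min},\qquad \sum_{i\in y}\alpha_i=1 .
\end{gathered}\tag{1}
$$

The constants satisfy $\sigma,\theta_\mu,\theta_\delta>0$, $d\sigma^2<M_{\max}$ and $0\le N_y\alpha_{\min}\le1$. The $w_m$ are positive and sum to one.

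An *admissible transition* $F$ updates each chart by

$$
\begin{aligned}
\mu_i'&=A_y^\mu\mu_i+b_{y,i}, &\qquad V_i'&=\sigma^2I+A_y^V(V_i-\sigma^2I)(A_y^V)^\top+Q_{y,i},\\
\delta_i^{m\prime}&=A_y^\delta\delta_i^m+b_y^{\delta,m}, & \alpha'&=\big[(1-N_y\alpha_{\min})\widetilde S_y+\alpha_{\min}\mathbf 1\mathbf 1^\top\big]\alpha ,
\end{aligned}\tag{2}
$$

sets $M_i'=V_i'+\mu_i'\mu_i'^\top$, and returns the nearest point of $\mathcal K$. Here $Q_{y,i}\succeq0$, $\sum_mw_mb_y^{\delta,m}=0$, and $\widetilde S_y$ is column stochastic. The moment summary is

$$
\Pi_{\rm mom}(z)=\Big(\sum_{i\in y}\alpha_i\mu_i,\ \sum_{i\in y}\alpha_iM_i\Big)_y .
$$

States and summaries carry the Euclidean–Frobenius norm.

### 3.2 THE CORE FAILURE: A FORGOTTEN SIGN

A primitive with covariance $\sigma^2I$ satisfies the first line of Eq. 1 exactly when its mean has norm at most

$$
R:=\min\Big\{\theta_\mu,\ \sqrt{M_{\max}-d\sigma^2}\Big\}>0. \tag{3}
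$$

Scale a centered configuration of such means by $t\in[-1,1]$. The summary depends only on $t^2$, so it forgets the sign of $t$. The drifts in Eq. 2 allow an affine update of $t$, and the square of the updated value depends on that sign.

## 4 THEORETICAL ANALYSIS

Theorems 1 and 2 below are the like-numbered theorems of Anonymous (2026), with explicit constants. Appendix A lists the identification assumptions, and Appendix B contains all proofs.

**Theorem 1 (Non-Closure by Reflection).** *Suppose some chart has $N\ge2$ primitives. There are an admissible transition $F$ and states $z^{(1)},z^{(2)}\in\mathcal K$ with equal moment summaries for which*

$$
c_{\rm cl}:=\tfrac12\big\|\Pi_{\rm mom}(F(z^{(1)}))-\Pi_{\rm mom}(F(z^{(2)}))\big\|=\frac{\lfloor N/2\rfloor}{N}R^2\ge\frac{R^2}{3}>0 .
$$

*Every map $G$ on the summary space, whatever its capacity or training sample, therefore obeys*

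$$
\max_{r\in\{1,2\}}\big\|G(\Pi_{\rm mom}(z^{(r)}))-\Pi_{\rm mom}(F(z^{(r)}))\big\|\ge c_{\rm cl}. \tag{4}
$$

The original proof also assumes $N\ge2$. The next result shows that this is necessary, and that the floor survives both richer summaries and drift-free dynamics.

**Proposition 1 (Scope of the Obstruction).**

*(i) Eq. 4 still holds if $G$ reads any summary that is invariant under relabeling primitives within a chart. This includes all aggregate moments and the mixture law $\sum_{i\in y}\alpha_i\mathcal N(\mu_i,V_i)$.*

*(ii) Theorem 1 also has a witness with all drifts zero and the same $c_{\rm cl}$.*

*(iii) If every chart has one primitive, then $\Pi_{\rm mom}(z)$ determines $\Pi_{\rm mom}(F(z))$ for every admissible $F$.*

Once the primitives are retained, the parameter $\vartheta\in\mathbb R^p$ of a chart's mean, offset and weight updates can be estimated from $n=N_{\rm trans}$ transition pairs.

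**Theorem 2 (Identification of the Linear Blocks).** *Under Assumptions 1–3, set $C=5\max\{B_\Xi/\sigma_{\rm PE},\,1+L_o,\,L_\Xi\}$. For each $\xi\in(0,1)$, the constrained least-squares estimator of Eq. 6 satisfies, with probability at least $1-\xi$,*

$$
\|\widehat\vartheta-\vartheta\|\le C\left[\frac{\sigma_\zeta}{\sigma_{\rm PE}}\sqrt{\frac{p+\log(1/\xi)}{n}}+\frac{(1+\|\vartheta\|)\,\epsilon_{\rm state}}{\sigma_{\rm PE}}+\epsilon_{\rm conf}\right]. \tag{5}
$$

The constant produced by the original proof is also at least linear in $B_\Xi/\sigma_{\rm PE}$, through its confounding term. Before merging its constants, that proof has a finer, logarithmic dependence on this ratio in the sampling term. We do not recover that refinement, which is not part of the stated theorem.

## 5 CONCLUSION

Dynamic non-closure in FedLWM reduces to the fact that $t^2$ does not determine $(1+t)^2$. The reflection witness also shows that higher moments cannot repair the summary. When drifts are attached to individual primitives, a predictive state must record which primitive is where.

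## A NOTATION AND ASSUMPTIONS

This appendix is needed only for Theorem 2. It restates the parts of Assumptions 1, 2, 9, 10 and 12 of Anonymous (2026) that we use.

### A.1 NOTATION

Fix a chart, a filtration $(\mathcal F_s)$ containing the server history, and times $s_1<\dots<s_n$. Let $x_j$ and $x_j^+$ be the chart's admissible states at times $s_j$ and $s_j+1$, with estimates $\widehat x_j$ and $\widehat x_j^+$. Let $P$ select the mean, offset and weight coordinates.

On these coordinates, Eq. 2 has the form $x\mapsto\Xi(x)\vartheta+o(x)$ for known affine maps $\Xi$ and $o$. The parameter ranges over the closed convex set $\Theta\subseteq\mathbb R^p$ on which $\widetilde S_y$ is column stochastic. Design matrices carry the operator norm. The constant $B_\Xi$ bounds $\|\Xi\|$ on admissible states, and $L_\Xi,L_o$ are Lipschitz constants of $\Xi,o$ over the true and estimated states. With $\widehat\Xi_j=\Xi(\widehat x_j)$, the estimator is

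$$
\widehat\vartheta\in\arg\min_{\theta\in\Theta}\sum_{j=1}^n\big\|P\widehat x_j^+-o(\widehat x_j)-\widehat\Xi_j\theta\big\|^2. \tag{6}
$$

### A.2 ASSUMPTIONS

All conditions hold almost surely.

**Assumption 1 (Realizability and Noise).** For some $\vartheta\in\Theta$, we have $Px_j^+=\Xi(x_j)\vartheta+o(x_j)+\zeta_j$. The noise $\zeta_j$ is $\mathcal F_{s_j+1}$-measurable, and $\mathbb E[e^{\langle v,\zeta_j\rangle}\mid\mathcal F_{s_j}]\le e^{\sigma_\zeta^2\|v\|^2/2}$ for all $v$.

**Assumption 2 (Excitation).** $\sum_j\Xi(x_j)^\top\Xi(x_j)\succeq n\sigma_{\rm PE}^2I$, where $\sigma_{\rm PE}>0$.

**Assumption 3 (Estimation Error and Confounding).**

(i) $\widehat x_j$ is $\mathcal F_{s_j}$-measurable and $\|\widehat x_j-x_j\|\le\epsilon_{\rm state}$.

(ii) $\widehat x_j^+-x_j^+=\varepsilon_j^++b_j^{\rm fb}$, where $\|\varepsilon_j^+\|\le\epsilon_{\rm state}$.

(iii) The vector $u:=\big(\sum_j\widehat\Xi_j^\top\widehat\Xi_j\big)^{-1}\sum_j\widehat\Xi_j^\top Pb_j^{\rm fb}$ satisfies $\|u\|\le\epsilon_{\rm conf}$.

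(iv) $4B_\Xi L_\Xi\epsilon_{\rm state}\le\sigma_{\rm PE}^2$.

## B PROOFS

### B.1 PROOF OF THEOREM 1

*Proof.* Fix $a\in\mathbb R^d$ with $\|a\|=R$. In the given chart, let $(a_1,\dots,a_N)=(a,-a,a,-a,\dots)$, with the last entry replaced by $0$ if $N$ is odd. In all other charts let $a_i=0$. For $|t|\le1$, define the state $z(t)$ by

$$
\mu_i=ta_i,\qquad V_i=\sigma^2I,\qquad \alpha_i=1/N_y,\qquad \delta_i^m=0 .
$$

By Eq. 3, $z(t)\in\mathcal K$. Its summary is constant in the other charts, and in the given chart it equals

$$
\Big(0,\ \ \sigma^2I+t^2\,\tfrac{2\lfloor N/2\rfloor}{N}\,aa^\top\Big). \tag{7}
$$

Let $F$ use the mean update $\mu_i'=(\mu_i+a_i)/2$, with $A_y^V,A_y^\delta,\widetilde S_y$ the identity and $Q_{y,i},b_y^{\delta,m}$ zero. This preserves covariances, offsets and uniform weights. It sends $z(t)$ to $z(\frac{1+t}2)$, which already lies in $\mathcal K$, so

$$
F(z(t))=z\big(\tfrac{1+t}{2}\big).
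$$

Take $z^{(1)}=z(1)$ and $z^{(2)}=z(-1)$. By Eq. 7 their summaries agree, while the summaries of their images $z(1)$ and $z(0)$ are at distance $2\lfloor N/2\rfloor R^2/N$. The common prediction of $G$ is at least half this distance from one of the two. ∎

### B.2 PROOF OF PROPOSITION 1

*Proof.* (i) Exchanging primitives $2k-1$ and $2k$ for every $k\le N/2$ turns $z(1)$ into $z(-1)$. Hence $G$ again receives the same input from both states.

(ii) Here we borrow the variance exchange of Anonymous (2026). Obtain $z^\circ$ from $z(1)$ by setting every mean to zero and keeping every $M_i$. Its covariances are $\sigma^2I+a_ia_i^\top$, so it is admissible, and it has the same summary as $z(1)$. Modify $F$ by taking $A_y^\mu=I$, $b_{y,i}=0$ and $A_y^V=0$. This keeps the means and resets every covariance to $\sigma^2I$. The images of $z(1)$ and $z^\circ$ are again $z(1)$ and $z(0)$.

(iii) All weights equal one, so the summary lists every pair $(\mu_i,M_i)$. Eq. 2 updates these pairs without using the offsets. No constraint in Eq. 1 couples them to the offsets, so the projection also acts on them separately. ∎

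### B.3 PROOF OF THEOREM 2

*Proof.* Stack matrices and vectors over $j$, scaling each stack by $n^{-1/2}$. Let $X$, $\zeta$ and $f$ be the stacks of $\widehat\Xi_j$, $\zeta_j$ and $Pb_j^{\rm fb}$.

Assumption 2 forces $\sigma_{\rm PE}\le B_\Xi$, so Assumption 3(i) and (iv) give $\|\widehat\Xi_j-\Xi(x_j)\|\le\sigma_{\rm PE}/4$. With $\gamma=\frac34\sigma_{\rm PE}$ and $\beta=\frac54B_\Xi$, the triangle inequality yields

$$
\|\widehat\Xi_j\|\le\beta,\qquad \gamma\|v\|\le\|Xv\|\le\beta\|v\|\quad\text{for all }v\in\mathbb R^p .
$$

*Optimality.* The stack of the responses $P\widehat x_j^+-o(\widehat x_j)$ is $X\vartheta+\zeta+e+f$, where $e$ is the stack of

$$
P\varepsilon_j^++(\Xi(x_j)-\widehat\Xi_j)\vartheta+o(x_j)-o(\widehat x_j).
$$

Thus $\|e\|\le(1+L_o+L_\Xi\|\vartheta\|)\epsilon_{\rm state}$. Assumption 3(iii) says that $X^\top f=X^\top Xu$.

Put $h=\widehat\vartheta-\vartheta$. Since $\Theta$ is convex, the objective in Eq. 6 has nonnegative derivative at $\widehat\vartheta$ in the direction $-h$. That is,

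$$
\|Xh\|^2\le\langle Xh,\zeta+e+f\rangle=\langle h,X^\top\zeta\rangle+\langle Xh,e+Xu\rangle .
$$

The right side is at most $\|Xh\|\big(\|X^\top\zeta\|/\gamma+\|e\|+\beta\epsilon_{\rm conf}\big)$. Therefore

$$
\|h\|\le\frac{\|X^\top\zeta\|}{\gamma^2}+\frac{\|e\|}{\gamma}+\frac{\beta}{\gamma}\,\epsilon_{\rm conf}. \tag{8}
$$

*Noise.* If $\sigma_\zeta=0$, then $\zeta=0$ almost surely and the first term vanishes. Otherwise set

$$
Z=\frac{\sqrt n\,X^\top\zeta}{\beta\sigma_\zeta}=\frac1{\beta\sigma_\zeta\sqrt n}\sum_j\widehat\Xi_j^\top\zeta_j .
$$

The matrix $\widehat\Xi_j$ and all earlier summands are $\mathcal F_{s_j}$-measurable. Conditioning successively on $\mathcal F_{s_n},\dots,\mathcal F_{s_1}$ therefore gives $\mathbb Ee^{\langle v,Z\rangle}\le e^{\|v\|^2/2}$ for every $v$. For an independent $g\sim\mathcal N(0,I_p)$, Tonelli's theorem gives

$$
\mathbb E\,e^{\|Z\|^2/4}=\mathbb E\,e^{\langle g,Z\rangle/\sqrt2}\le\mathbb E\,e^{\|g\|^2/4}=2^{p/2}.
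$$

By Markov's inequality, $\|Z\|\le2\sqrt{p+\log(1/\xi)}$ with probability at least $1-\xi$. On this event, Eq. 8 becomes

$$
\|h\|\le\frac{40B_\Xi\sigma_\zeta}{9\sigma_{\rm PE}^2}\sqrt{\frac{p+\log(1/\xi)}{n}}+\frac{4(1+L_o+L_\Xi\|\vartheta\|)}{3\sigma_{\rm PE}}\,\epsilon_{\rm state}+\frac{5B_\Xi}{3\sigma_{\rm PE}}\,\epsilon_{\rm conf},
$$

which implies Eq. 5. ∎
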